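# The value of a first phase in nonconvex expectation-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-phase methods for nonconvex optimization with expectation constraints spend their first phase on finding a good initial point. We ask how much any first phase can save when no constraint qualification is assumed, and we answer this up to constant factors. Let $r$ bound the constraint violation of the given point and put $\bar r=\max\{r,\sqrt\epsilon\}$. Let the first phase see the constraints and $Q$ objectives drawn from the same distribution as the objective to be minimized. Then the minimax number of stochastic oracle calls that the second phase needs to reach a stochastic $\epsilon$-stationary point is $\Theta(\bar r^2\epsilon^{-5}+\bar r^4\epsilon^{-6}/(Q+1))$. In particular, the $\mathcal O(\epsilon^{-6})$ bound of Cui, Wang and Xiao is optimal, even after a free first phase of any prescribed length that sees only the constraints. Rehearsing on $1/\epsilon$ other objectives lowers the cost to $\Theta(\epsilon^{-5})$, and a nearly feasible point lowers it to $\Theta(\epsilon^{-4})$. The lower bounds hold for all randomized algorithms, already for a linear objective and one constraint.

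**Keywords:** Nonconvex optimization, expectation constraints, two-phase methods, sample complexity, lower bounds

**MSC codes:** 90C26, 90C15, 90C60, 62L20

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in X}\ \{f_0(x):=f(x)+h(x)\ \text{ s.t. }\ \mathbf c(x)=\mathbf 0\},\qquad f(x)=\mathbb E[F(x;\xi)],\quad \mathbf c(x)=\mathbb E[\mathbf C(x;\xi)].\tag{1.1}$$

The set $X\subseteq\mathbb R^n$ is closed and convex, and $h:\mathbb R^n\to\mathbb R$ is convex. The functions $F$ and $\mathbf C$, with values in $\mathbb R$ and $\mathbb R^m$, are smooth in $x$ and may be nonconvex.

Several analyses of stochastic penalty methods improve when the initial point is nearly feasible. For deterministic constraints this was observed by Jin and Wang [12] and by Shi et al. [18]. Cui, Wang and Xiao [9] built the algorithm TStoM for (1.1) on this observation. Its Phase I minimizes $\|\mathbf c\|^2$ without looking at the objective, and its Phase II starts from the resulting point. Without Phase I and without any constraint qualification, TStoM finds a stochastic $\epsilon$-stationary point with $\mathcal O(\epsilon^{-6})$ samples. From a point with violation $\mathcal O(\sqrt\epsilon)$, the estimates in [9, Lemmas 4.2 and 4.3] give $\mathcal O(\epsilon^{-5})$. Phase I is shown to deliver such a point under a nonsingularity condition.

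Other results for (1.1) rely on regularity of the constraints. Li et al. [14] and Alacaoglu and Wright [2] obtain $\mathcal O(\epsilon^{-5})$ and $\tilde{\mathcal O}(\epsilon^{-5})$ under nonsingularity. The exact penalty method of [7] uses $\mathcal O(\epsilon^{-3})$ gradients and $\mathcal O(\epsilon^{-5})$ constraint values. The method of [8] needs $\mathcal O(\epsilon^{-3})$ calls in total, assuming Lipschitz Hessians and Jacobians with singular values bounded away from zero. For equality constraints without a regularity condition, the recent review in [10, Section 1.2] records the $\mathcal O(\epsilon^{-6})$ bound of [9]. Lower bounds are known for unconstrained problems [3, 4], including $\Omega(\epsilon^{-3})$ under mean-squared smoothness, and for deterministic affine constraints [15]. We know of none that accounts for the initial violation or for a first phase.

It is therefore unclear whether the advantage of a nearly feasible point belongs to the problem or only to its analysis. It is also unclear whether a first phase can secure any of this advantage without nonsingularity. We settle both questions.

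### 1.1 Contributions

We let the first phase run free of charge and count only the work done after the objective is disclosed. The first phase may see $Q\ge0$ training objectives, as happens when the same constraints are reused. The case $Q=0$ covers TStoM. For initial violation at most $r$ and $\bar r:=\max\{r,\sqrt\epsilon\}$, we prove that the minimax cost of the second phase is

$$\mathfrak N(\epsilon,r,Q)=\Theta\Big(\frac{\bar r^2}{\epsilon^5}+\frac{\bar r^4}{(Q+1)\,\epsilon^6}\Big).\tag{1.2}$$

The three extreme cases are as follows.

| Situation | Bound from [9] | This paper |
|---|---|---|
| $r=1$, the first phase sees only the constraints | $\mathcal O(\epsilon^{-6})$ | $\Theta(\epsilon^{-6})$ |
| $r=1$, the first phase also sees $Q\ge1/\epsilon$ objectives | $\mathcal O(\epsilon^{-6})$ | $\Theta(\epsilon^{-5})$ |
| $r\le\sqrt\epsilon$, any $Q$ | $\mathcal O(\epsilon^{-5})$ | $\Theta(\epsilon^{-4})$ |

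Formula (1.2) can be read through a penalty function. One unit of decrease in that function costs $\bar r^2\epsilon^{-5}$ calls. Each objective contributes $\mathcal O(1)$ units. The initial violation contributes $\bar r^2/\epsilon$ units, which need to be paid only once. However, it may take an objective to reveal where the violation can be reduced.

Several ingredients are borrowed. The recursive estimator is that of [11], and it is applied to function values in [6, 10]. A Huber-type penalty for expectation constraints appears in [16], and merit functions evaluated at tracked inner values appear in [17]. The random choice of a warm start is an online-to-batch conversion [5], as used for learning initializations in [13].

In the lower bound, the chain and the placement of noise at its last active link follow [3, 4]. The rare large samples used in [3] would violate the boundedness assumption of [9]. We instead hide each direction behind weakly biased signs, a classical device from convex lower bounds [1]. We recall that it has also been combined with chains in recent work on individually smooth finite sums, and we claim no novelty for the device itself.

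### 1.2 Notation and preliminaries

Vectors carry the Euclidean norm and Jacobians $\nabla\mathbf c\in\mathbb R^{n\times m}$ the Frobenius norm. We write $\mathbf d$ for the distance between sets, $\mathcal N_X$ for the normal cone, and $[k]=\{1,\dots,k\}$. Define

$$\mathcal R_1(x)=\inf_{\mu\in\mathbb R^m}\mathbf d\big(\nabla f(x)+\partial h(x)+\nabla\mathbf c(x)\mu,-\mathcal N_X(x)\big),\qquad \mathcal R_2(x)=\mathbf d\big(\nabla\mathbf c(x)\mathbf c(x),-\mathcal N_X(x)\big).$$

**Definition 1.1** ([9]). *A random point $x\in X$ is a stochastic $\epsilon$-stationary point of (1.1) if $\mathbb E[\mathcal R_1(x)]\le\epsilon$ and $\mathbb E[\mathcal R_2(x)]\le\epsilon$.*

One number $\kappa\ge1$ bounds all problem constants. The constants in $\mathcal O$, $\Omega$ and $\Theta$ depend on $\kappa$ only.

**Assumption 1.1.** *Problem (1.1) is feasible. For all $x\in X$ and all $\xi$, the norms of $\mathbf C(x;\xi)$, $\nabla f(x)$, $\nabla\mathbf c(x)$ and all elements of $\partial h(x)$ are at most $\kappa$. Moreover, $\sup_Xf_0-\inf_Xf_0\le\kappa$.*

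**Assumption 1.2.** *On $X$, the samples $\nabla F$, $\nabla\mathbf C$ and $\mathbf C$ are unbiased for $\nabla f$, $\nabla\mathbf c$ and $\mathbf c$, and each has variance at most $\kappa^2$.*

**Assumption 1.3.** *For $A\in\{\nabla F,\nabla\mathbf C,\mathbf C\}$ and $x,x'\in X$, we have $\mathbb E\|A(x;\xi)-A(x';\xi)\|^2\le\kappa^2\|x-x'\|^2$.*

These are the assumptions of [9], except for the upper bound on $f_0$. That bound is needed because a first phase moves the initial point. For $Q=0$ our upper bound uses only $f_0(x^0)-\inf_Xf_0\le\kappa$ at the given point $x^0$.

An *instance* consists of $X$, a constraint $\mathbf C$, a point $x^0\in X$ with $\|\mathbf c(x^0)\|\le r$, and a finitely supported distribution $\mathcal D$ of objectives $(F,h)$, each satisfying Assumptions 1.1–1.3. The dimension and the diameter of $X$ are unrestricted. An algorithm is given $X,x^0,\kappa,r,\epsilon$ and $Q$, and the function $h$ of each objective available to it.

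Let $\xi_1,\xi_2,\dots$ be i.i.d. samples. A *call* specifies $x\in X$ and an index $i$. It returns the values and gradients at $(x;\xi_i)$ of $\mathbf C$ and of an available objective $F$. Samples may be reused. For methods that evaluate each sample at most twice, such as TStoM and ours, counting calls is equivalent to counting samples.

**Definition 1.2.** *Draw $Q$ training objectives and one target objective independently from $\mathcal D$. In Phase I of a two-phase algorithm, only the training objectives are available. Phase II receives the target and the entire history of Phase I. The algorithm, which may be randomized, is admissible if:*

1. *on every instance and conditionally on every target, it returns a stochastic $\epsilon$-stationary point for that target;*
2. *its expected number of Phase I calls is bounded over all instances by some finite $N_0$.*

*We denote by $\mathfrak N(\epsilon,r,Q)$ the infimum, over admissible algorithms, of the supremum over instances of the expected number of Phase II calls.*

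The last expectation includes the draw of the objectives. The budget $N_0$ may depend arbitrarily on $\epsilon,r,Q$ and $\kappa$. Throughout, $r\in[0,1]$ and $\epsilon\in(0,1]$.

### 1.3 Outline

Section 2 describes the algorithm, and Section 3 analyzes one run of its inner routine. Section 4 proves the two halves of (1.2). Section 5 concludes.

## 2 A rehearsed stochastic momentum-based algorithm for (1.1)

Fix $\omega\in(0,1]$, which will be a constant multiple of $\epsilon$, and set

$$R=\max\{r,\sqrt\omega\},\quad \Lambda=\frac R\omega,\quad B=\omega\Lambda^2,\quad \eta=\frac{\omega}{192\kappa^2\Lambda^2},\quad \alpha=\eta\omega,\quad b=\Big\lceil\frac1{\eta\omega^2}\Big\rceil.\tag{2.1}$$

Then $\Lambda\ge1$, $1\le B\le1/\omega$ and $b=\mathcal O(R^2\omega^{-5})$. Both $\kappa\Lambda\eta$ and $\kappa^2\eta/\omega$ are at most $1/192$.

We use the Huber penalty $\Phi(y)=\max_{\|\mu\|\le\Lambda}\{\langle\mu,y\rangle-\frac\omega2\|\mu\|^2\}$. Its gradient is the projection of $y/\omega$ onto the ball of radius $\Lambda$. Thus $\Phi$ is $\Lambda$-Lipschitz, $\nabla\Phi$ is $\omega^{-1}$-Lipschitz, and

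$$\max\{0,\ \Lambda\|y\|-B/2\}\le\Phi(y)\le\|y\|^2/(2\omega).\tag{2.2}$$

Let $U=(\nabla F,\nabla\mathbf C,\mathbf C)$. The inner routine keeps an estimate $U^k=(g^k,J^k,y^k)$ of $\mathbb E[U(x^k;\xi)]$. With $\mu^k=\nabla\Phi(y^k)$, $d^k=g^k+J^k\mu^k$ and a fresh sample $\xi^k$, it computes

$$x^{k+1}=\arg\min_{x\in X}\Big\{\langle d^k,x\rangle+\frac1{2\eta}\|x-x^k\|^2+h(x)\Big\},\tag{2.3}$$

$$U^{k+1}=U(x^{k+1};\xi^k)+(1-\alpha)\big(U^k-U(x^k;\xi^k)\big).\tag{2.4}$$

In TStoM the penalty parameter multiplies a raw constraint sample, so the noise is amplified by $1/\epsilon$ even at feasible points. Here it multiplies the running estimate, and the amplification will be only $\Lambda$.

By the optimality condition for (2.3),

$$\chi^{k+1}:=-d^k-(x^{k+1}-x^k)/\eta\ \in\ \partial h(x^{k+1})+\mathcal N_X(x^{k+1}).$$

A *test* averages $\nabla F$ and $\nabla\mathbf C$ at $x^{k+1}$ over $b$ fresh samples, giving $\hat g$ and $\hat J$. It is passed if

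$$\|\hat g+\hat J\mu^{k+1}+\chi^{k+1}\|\le13\omega.\tag{2.5}$$

**Algorithm 2.1** Inner routine

**Input:** A point $x^1\in X$ and an objective.

1. Let $U^1$ be the average of $U(x^1;\xi)$ over $b$ fresh samples.
2. For $k=1,2,\dots$:
   - Compute $x^{k+1}$ by (2.3) and $U^{k+1}$ by (2.4).
   - With probability $1/b$, perform a test. If (2.5) holds, return $x^{k+1}$.

**Algorithm 2.2** Rehearsed Stochastic Momentum-based algorithm (RStoM)

**Phase I.** Put $Q'=\min\{Q,\lfloor B\rfloor\}$ and $\bar x^0=x^0$. Draw $I$ uniformly from $\{0,\dots,Q'\}$. For $i=1,\dots,I$, let $\bar x^i$ be the output of Algorithm 2.1 started at $\bar x^{i-1}$ with the $i$th training objective.

**Phase II.** Return the output of Algorithm 2.1 started at $\bar x^I$ with the target objective.

For $Q=0$, Phase I is empty.

## 3 Auxiliary lemmas

This section studies one run of Algorithm 2.1 for a fixed objective under Assumptions 1.1–1.3. The point $x^1$ may be random, provided it is independent of the samples and coins of the run. We write $\mathbb E_k$ for expectation given everything before $\xi^k$ is drawn, and define

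$$\begin{aligned}
\mathcal E_k&=\|g^k-\nabla f(x^k)\|^2+\Lambda^2\|J^k-\nabla\mathbf c(x^k)\|^2+\Lambda^2\|y^k-\mathbf c(x^k)\|^2,\\
\delta_k&=\|x^{k+1}-x^k\|/\eta,\qquad W_k=\delta_k^2+\omega^2+\mathcal E_k,\\
\Gamma_{k+1}&=\|\nabla f(x^{k+1})+\nabla\mathbf c(x^{k+1})\mu^{k+1}+\chi^{k+1}\|,\\
V_k&=f_0(x^k)+\Phi(y^k)+4\mathcal E_k/\omega.
\end{aligned}$$

Note that $V_k$ evaluates the penalty at the estimate $y^k$.

**Lemma 3.1.** *For every $k\ge1$,*

$$\mathbb E_k[\mathcal E_{k+1}]\le(1-\eta\omega)\mathcal E_k+\frac{\eta\omega}{32}(\delta_k^2+\omega^2),\qquad \mathbb E_k\|y^{k+1}-y^k\|^2\le2\kappa^2\eta^2W_k.$$

*Proof.* Rewrite (2.4) as

$$U^{k+1}-U^k=\big[U(x^{k+1};\xi^k)-U(x^k;\xi^k)\big]+\alpha\big[U(x^k;\xi^k)-U^k\big].\tag{3.1}$$

In each of the three components, the new error is $(1-\alpha)$ times the old error plus a conditionally centered term. That term has second moment at most $2\kappa^2\eta^2\delta_k^2+2\kappa^2\alpha^2$. We add these bounds with weights $1,\Lambda^2,\Lambda^2$ and use $6\kappa^2\Lambda^2\eta=\omega/32$ to obtain the first claim. The last component of (3.1) has second moment at most $2\kappa^2\eta^2\delta_k^2+2\alpha^2(\kappa^2+\mathcal E_k)$, which gives the second. □

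**Lemma 3.2.** *For every $k\ge1$, we have $\mathbb E_k\big[V_{k+1}+\frac\eta{72}\Gamma_{k+1}^2\big]\le V_k+\eta\omega^2$.*

*Proof.* Let $\Delta=x^{k+1}-x^k$. The inclusion for $\chi^{k+1}$ gives $h(x^{k+1})-h(x^k)\le\langle\chi^{k+1},\Delta\rangle$. Hence

$$f_0(x^{k+1})-f_0(x^k)\le\langle\nabla f(x^k)-d^k,\Delta\rangle-\eta\delta_k^2+\tfrac\kappa2\eta^2\delta_k^2.$$

By (3.1), $\mathbb E_k[y^{k+1}-y^k]=\mathbf c(x^{k+1})-\mathbf c(x^k)-\alpha(y^k-\mathbf c(x^k))$. The smoothness of $\Phi$ and $\mathbf c$, the bound $\|\mu^k\|\le\Lambda$ and Lemma 3.1 yield

$$\mathbb E_k[\Phi(y^{k+1})]-\Phi(y^k)\le\langle\nabla\mathbf c(x^k)\mu^k,\Delta\rangle+\tfrac{\kappa\Lambda}2\eta^2\delta_k^2+\eta\omega\sqrt{\mathcal E_k}+\tfrac{\eta}{192}W_k.$$

We also have

$$\|\nabla f(x^k)+\nabla\mathbf c(x^k)\mu^k-d^k\|\le\sqrt{2\mathcal E_k}.\tag{3.2}$$

The two increments therefore sum to at most

$$\eta\Big(\sqrt{2\mathcal E_k}\,\delta_k-\delta_k^2+\omega\sqrt{\mathcal E_k}+\frac{\delta_k^2+W_k}{192}\Big)\le\eta\Big(-\frac{\delta_k^2}4+3\mathcal E_k+\frac{\omega^2}2\Big).$$

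Adding $4/\omega$ times the first inequality of Lemma 3.1 gives

$$\mathbb E_k[V_{k+1}]-V_k\le\eta\big(-\tfrac18\delta_k^2-\mathcal E_k+\tfrac58\omega^2\big)\le-\tfrac\eta8W_k+\eta\omega^2.\tag{3.3}$$

Next, (3.2) and the Lipschitz bounds imply

$$\Gamma_{k+1}\le\sqrt{2\mathcal E_k}+(1+2\kappa\Lambda\eta)\delta_k+\frac\kappa\omega\|y^{k+1}-y^k\|.$$

By Lemma 3.1, $\mathbb E_k[\Gamma_{k+1}^2]\le3(2\mathcal E_k+2\delta_k^2+W_k)\le9W_k$. Together with (3.3) this proves the claim. □

Let $\tau$ be the number of iterations of the run. Put $\Pi_{\rm in}=\mathbb E[\Phi(\mathbf c(x^1))]$ and $\Pi_{\rm out}=\mathbb E[\Phi(\mathbf c(x^{\tau+1}))]$. The next lemma says that a run is long only if it reduces the penalty.

**Lemma 3.3.** *The run terminates almost surely, and*

$$\mathbb E[\tau]\le b\,(\kappa+7+\Pi_{\rm in}-\Pi_{\rm out}),\qquad \Pi_{\rm out}\le\Pi_{\rm in}+\kappa+5,\qquad \mathbb E[V_{\tau+1}]-\inf_Xf_0\le\Pi_{\rm in}+\kappa+5.$$

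*Its expected number of calls is $b+3\mathbb E[\tau]$.*

*Proof.* The vector in (2.5) is an unbiased estimate of the vector defining $\Gamma_{k+1}$. Its error $\varsigma_k$ satisfies, conditionally on the past,

$$\mathbb E\|\varsigma_k\|^2\le4\kappa^2\Lambda^2/b\le\omega^3.\tag{3.4}$$

Let $\tau_K=\min\{\tau,K\}$ and $A_K=\mathbb E[V_1-V_{\tau_K+1}]$. The event $\{k\le\tau\}$ is determined before $\xi^k$ is drawn, so Lemma 3.2 can be summed to give

$$0\le\mathbb E\sum_{k\le\tau_K}\Gamma_{k+1}^2\le72\big(A_K/\eta+\omega^2\mathbb E[\tau_K]\big).\tag{3.5}$$

By Markov's inequality and (3.4), a run that has computed $U^{k+1}$ stops at iteration $k$ with conditional probability at least $b^{-1}\big(1-(\Gamma_{k+1}^2+\omega^2)/(169\omega^2)\big)$. The total probability of stopping is at most one. Summing over $k$ and using (3.5), we get

$$b\ge\frac{96}{169}\mathbb E[\tau_K]-\frac{72}{169}\frac{A_K}{\eta\omega^2},\qquad\text{hence}\qquad \mathbb E[\tau_K]\le b\,(2+\max\{A_K,0\}).$$

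If $A_K<0$, then (3.5) gives $A_K\ge-2b\eta\omega^2\ge-4$. Thus in all cases $A_K\ge-4$ and $\mathbb E[\tau_K]\le b(6+A_K)$. Since $V_k\ge\inf_Xf_0$, it follows that $\mathbb E[\tau]<\infty$. Fatou's lemma then shows that $A:=\mathbb E[V_1-V_{\tau+1}]$ satisfies

$$A\ge-4,\qquad \mathbb E[\tau]\le b(6+A).\tag{3.6}$$

We have $|\Phi(y^k)-\Phi(\mathbf c(x^k))|\le\sqrt{\mathcal E_k}$ and $\mathbb E[\mathcal E_1]\le3\kappa^2\Lambda^2/b\le\omega^3/64$. Therefore

$$\mathbb E[V_1]\le\inf_Xf_0+\kappa+\Pi_{\rm in}+\tfrac12,\qquad V_k\ge\inf_Xf_0+\Phi(\mathbf c(x^k))-\tfrac1{16}.$$

In particular $A\le\kappa+1+\Pi_{\rm in}-\Pi_{\rm out}$, and the three inequalities follow from (3.6). Initialization takes $b$ calls. Each iteration takes two calls, and on average one more for testing. □

**Lemma 3.4.** *There is $K_\kappa\ge1$, depending only on $\kappa$, such that $\Pi_{\rm in}\le(\kappa+6)B$ implies $\mathbb E[\mathcal R_i(x^{\tau+1})]\le K_\kappa\omega$ for $i=1,2$.*

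*Proof.* We drop the index $\tau+1$. By Lemma 3.3, the expected number of tests is $\mathbb E[\tau]/b=\mathcal O(B)$. The squared error of the last test is at most the sum over all tests, so (3.4) gives $\mathbb E\|\varsigma_\tau\|^2=\mathcal O(B\omega^3)=\mathcal O(\omega^2)$. Since $\mathcal R_1(x)\le\Gamma\le13\omega+\|\varsigma_\tau\|$, we obtain $\mathbb E[\mathcal R_1(x)]\le\mathbb E[\Gamma]=\mathcal O(\omega)$.

Lemma 3.3 also gives $\mathbb E[\Phi(y)+4\mathcal E/\omega]=\mathcal O(B)$. As $B=\omega\Lambda^2$, this implies

$$\mathbb E[\Phi(y)]=\mathcal O(B),\qquad \mathbb E\|y-\mathbf c(x)\|^2=\mathcal O(\omega^2).\tag{3.7}$$

We have $y=\max\{\omega,\|y\|/\Lambda\}\,\mu$. By (2.2), the scalar factor is at most $\omega(1+\Phi(y)/B)$. If $\Gamma\le1$, then $\mathbf d(\nabla\mathbf c(x)\mu,-\mathcal N_X(x))\le\Gamma+2\kappa\le3\kappa$. If $\Gamma>1$, then $\mathcal R_2(x)\le\kappa^2\le\kappa^2\Gamma$. Since $\mathcal N_X(x)$ is a cone, in both cases

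$$\mathcal R_2(x)\le\kappa\|y-\mathbf c(x)\|+3\kappa\omega\big(1+\Phi(y)/B\big)+\kappa^2\Gamma.$$

Taking expectations and using (3.7) finishes the proof. □

## 4 Sample complexity analysis

### 4.1 Towards the upper bound

**Theorem 4.1.** *Suppose that Assumptions 1.1–1.3 hold, and set $\omega=\epsilon/K_\kappa$. Then RStoM is admissible. Its expected number of calls is $\mathcal O(\bar r^4\epsilon^{-6})$ in Phase I and $\mathcal O\big(\bar r^2\epsilon^{-5}+\bar r^4\epsilon^{-6}/(Q+1)\big)$ in Phase II.*

*Proof.* For the analysis, generate $\bar x^0,\dots,\bar x^{Q'+1}$ by $Q'+1$ consecutive runs with i.i.d. objectives from $\mathcal D$. Put $\Pi_i=\mathbb E[\Phi(\mathbf c(\bar x^i))]$. By (2.2), $\Pi_0\le B/2$. By Lemma 3.3,

$$\Pi_i\le B/2+i(\kappa+5)\le(\kappa+6)B,\qquad 0\le i\le Q'.$$

The point $\bar x^I$ is independent of the target. Lemma 3.4 therefore applies conditionally on each target, and the output is a stochastic $\epsilon$-stationary point.

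The bounds on $\mathbb E[\tau]$ in Lemma 3.3 telescope. The expected total cost of the $Q'+1$ runs is thus at most

$$(Q'+1)(3\kappa+22)b+3b\,\Pi_0=\mathcal O\big(b(Q'+1+B)\big).$$

This is $\mathcal O(bB)$, and it bounds the cost of Phase I. Given $I=i$, Phase II has the law of run $i+1$. Its expected cost is therefore the expected total divided by $Q'+1$, which is $\mathcal O(b+bB/(Q+1))$. Finally, $R\le\bar r$ gives $b=\mathcal O(\bar r^2\epsilon^{-5})$ and $bB=\mathcal O(\bar r^4\epsilon^{-6})$. □

### 4.2 Towards the lower bound

We build two random instances, A and B, one for each term of (1.2). In both, the objective points to a gate, and behind the gate the constraint contains a long chain. A small slope $s$ in one further coordinate forces a large multiplier, so the chain has to be resolved to accuracy of order $s\epsilon$.

Fix a Phase I budget $N_0\ge1$, and let $\epsilon$ be smaller than a suitable absolute constant. Set

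$$s=\frac{16\epsilon}{\bar r},\qquad \gamma=64\epsilon,\qquad \rho=s\gamma,\qquad D=\lfloor\gamma^{-2}\rfloor,\qquad \ell=\Big\lfloor\frac1{128\rho^2}\Big\rfloor.$$

Note that $s\le1$ and $r+s/2\ge\bar r$. The chain length is $T=\lfloor\bar r/(4\rho)\rfloor$ in instance A. In instance B it is $T=\lfloor c_0/\gamma\rfloor$, with a small absolute constant $c_0$ fixed below. Let $P=\lceil32(8N_0+\ell T)\rceil$.

Choose unit vectors $a_1,\dots,a_P\in\mathbb R^{D_0}$ with pairwise inner products at most $1/8$. Normalized random sign vectors and Hoeffding's inequality show that $D_0=\lceil256\log P\rceil$ suffices. With $\mathbb B^d$ the closed unit ball of $\mathbb R^d$, the variable is

$$x=(v,u,z_1,\dots,z_T)\in X:=[-2,2]\times\mathbb B^{D_0}\times(\mathbb B^D)^T,\qquad x^0=0.$$

**Gates.** Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put

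$$G_q(u)=\psi\big(2\langle a_q,u\rangle-5/4\big),\qquad f_q(x)=-v-\langle a_q,u\rangle,\qquad q\in[P].$$

Call gate $q$ *open* at $x$ if $\langle a_q,u\rangle>3/4$. At a closed gate, $G_q$ and $\nabla G_q$ vanish. At most one gate is open at any point, because $\|a_q+a_{q'}\|\le3/2$ for $q\ne q'$.

**Chains.** A chain is given by independent uniform vectors $\theta_1,\dots,\theta_T\in\{\pm D^{-1/2}\}^D$. Put $t_j=\langle\theta_j,z_j\rangle$, $p_j=\psi(t_j)$, $p_0=1$, and

$$H=-\sum_{j=1}^Tp_{j-1}(1+t_j),\qquad \tilde H_j=-p_{j-1}-\sum_{i<j}p_{i-1}(1+t_i).$$

On $X$ we have $-2T\le H\le0$ and $\partial H/\partial t_j\le-p_{j-1}$.

**Instances.** Draw $q_*$ uniformly from $[P]$. All objectives are deterministic and have $h=0$.

*Instance A.* Independently draw a uniform $q\in[P]$ and one chain $H$, attached to gate $q$. Set

$$\bar H=\gamma G_qH,\qquad c=r(1-G_{q_*})+s(v+\bar H).$$

The distribution $\mathcal D$ gives mass $1/(8(Q+1))$ to $f_q$ and the rest to the zero objective.

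*Instance B.* Attach an independent chain $H^q$ to every gate $q$. Set

$$\bar H=\gamma\sum_{q=1}^PG_qH^q,\qquad c=r(1-G_{q_*})+\frac s2(v+\bar H)^2.$$

The distribution $\mathcal D$ is uniform on $f_1,\dots,f_P$. We fix $c_0\le1/2$ so small that $|\bar H|\le1$ and $\|\nabla_u\bar H\|\le1/48$ on $X$.

In instance A, following the chain reduces the violation by an amount of order $\bar r$. In instance B, the chains only bend a valley with a level floor, so solving one of them does not help with the next.

**Samples.** In either instance, the chain attached to gate $q$ enters $c$ through the summand

$$\rho\,(\varphi_1H+\gamma\varphi_2H^2),\tag{4.1}$$

where $(\varphi_1,\varphi_2)=(G_q,0)$ in A and $(\varphi_1,\varphi_2)=(vG_q,G_q^2/2)$ in B. For every chain and every $j\in[T]$, a sample $\xi$ contains

$$Z_j\in\{\pm D^{-1/2}\}^D,\quad Y_j\in\{\pm D^{-1}\}^{D\times D},\qquad \mathbb E[Z_j]=\rho\theta_j,\quad \mathbb E[Y_j]=\rho\gamma\,\theta_j\theta_j^{\mathsf T}.$$

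All entries are independent given the instance, and $\|Z_j\|=\|Y_j\|=1$. We obtain $C(x;\xi)$ from $c(x)$ by adding, for each chain, the centered term $\sum_{j=1}^Tw_j\zeta_j$, where

$$\begin{aligned}
w_j&=p_{j-1}e^{-S_j},\qquad S_j=\sum_{i=j}^Tp_i,\\
\zeta_j&=-(\varphi_1+2\gamma\varphi_2\tilde H_j)\langle Z_j-\rho\theta_j,z_j\rangle+\varphi_2\,p_{j-1}\,z_j^{\mathsf T}(Y_j-\rho\gamma\,\theta_j\theta_j^{\mathsf T})z_j.
\end{aligned}\tag{4.2}$$

Let $\|\cdot\|_{C^2}$ denote the supremum over $X$ of the largest of the absolute value, the gradient norm and the spectral norm of the Hessian.

**Lemma 4.1.** *In both instances, $\|C(\cdot;\xi)\|_{C^2}$ is bounded by an absolute constant for all $\xi$, and $c(x^0)=r$. Assumptions 1.1–1.3 hold with an absolute constant $\kappa_0$.*

*Proof.* All constants in this proof are absolute. As functions of $t=(t_1,\dots,t_T)$, both $H$ and $\tilde H_j$ have bounded first derivatives and tridiagonal Hessians with bounded entries. The linear map $z\mapsto t$ has operator norm one. Hence their $C^2$ norms are $\mathcal O(T)$. We have $\rho T\le1$ in both instances and $\gamma T\le1$ in B. It follows that (4.1) and every $\zeta_j$ have $C^2$ norm $\mathcal O(1)$.

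We next bound the weights. Put $S_{T+1}=0$ and $S_0=1+S_1$. For $1\le j\le T+1$ we have $p_{j-1}e^{-S_j}\le e\int_{S_j}^{S_{j-1}}e^{-\sigma}d\sigma$. Therefore

$$\sum_{j\le i}w_j\le e^{1-S_i},\qquad \sum_{i=1}^Tp_ie^{-S_{i+1}}\le e.\tag{4.3}$$

Let $\Psi=\sum_j\beta_jw_j$ with constants $|\beta_j|\le1$ and $\beta_{T+1}=0$. Its derivatives with respect to $p_1,\dots,p_T$ are

$$\partial_i\Psi=\beta_{i+1}e^{-S_{i+1}}-\sum_{j\le i}\beta_jw_j,\qquad \partial_i^2\Psi=\sum_{j\le i}\beta_jw_j,\qquad \partial_l\partial_i\Psi=-\partial_i\Psi\quad(l>i).$$

By (4.3), each is at most $4e^{-S_{i+1}}$ in absolute value. Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$. In the variables $t$, the diagonal Hessian entries of $\Psi$ are therefore $\mathcal O(1)$. The squared gradient norm and the sum of the squared off-diagonal entries are both

$$\mathcal O\Big(\sum_ip_i(1+S_{i+1})e^{-2S_{i+1}}\Big)=\mathcal O(1),$$

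again by (4.3). Thus $\|\Psi\|_{C^2}=\mathcal O(1)$, uniformly in the $\beta_j$.

Along a unit direction, the second derivative of $\sum_jw_j\zeta_j$ is $\sum_j(\zeta_jw_j''+2\zeta_j'w_j'+\zeta_j''w_j)$. At any given point, apply the bound on $\Psi$ with $\beta_j$ proportional to $\zeta_j$, $\zeta_j'$ and $\zeta_j''$ in turn. This shows that the sum is $\mathcal O(1)$. The value and the first derivative are bounded in the same way. At most one gate is open, so $\|C(\cdot;\xi)\|_{C^2}=\mathcal O(1)$.

The sample space is finite and (4.2) is centered, so values and gradients are unbiased. The objectives are linear with oscillation at most $6$. All gates are closed at $x^0$, so $c(x^0)=r\ge0$. At $u=a_{q_*}$ we have $c\le0$ if we take $v=0$ in A and $v=-\bar H$ in B. By continuity, $c$ vanishes somewhere in $X$. □

From now on, $t_j$ and $\theta_j$ refer to the chain attached to gate $q$, where $f_q$ is the target.

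**Lemma 4.2.** *In either instance, let the objective be $f_q$. If gate $q_*$ is closed at $x\in X$ and $t_T\le1/4$, then $\mathcal R_1(x)+\mathcal R_2(x)\ge8\epsilon$.*

*Proof.* For every vector $g$ and every $x'\in X\setminus\{x\}$,

$$\mathbf d(g,-\mathcal N_X(x))\ge-\langle g,x'-x\rangle/\|x'-x\|.\tag{4.4}$$

We first treat the extreme values of $v$. In A with $v=2$, we have $c\ge r+2s-2\rho T\ge\bar r/2$ and $\partial_vc=s$. In B with $|v|=2$, we have $c\ge r+s/2\ge\bar r$, and $\partial_vc$ has the sign of $v$ and magnitude at least $s$. Moving $v$ towards zero in (4.4) gives $\mathcal R_2(x)\ge s\bar r/2=8\epsilon$.

In all remaining cases we show that $\mathcal R_1(x)\ge8\epsilon$. Fix $\mu\in\mathbb R$ and put $\nu=\mu\,\partial_vc(x)$. The $v$-component of $\nabla f_q+\mu\nabla c$ is $\nu-1$. Its other components are those of $\nabla f_q+\nu\nabla\bar H$. We bound its distance from $-\mathcal N_X(x)$ in three steps.

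*The coordinate $v$.* If $\nu<1/2$, increasing $v$ shows that the distance is at least $1/2$. In B, decreasing $v$ does the same if $\nu>3/2$. So assume $\nu\ge1/2$, and in B also $\nu\le3/2$.

*The block $u$.* Suppose $\langle a_q,u\rangle<7/8$, and move $u$ to $a_q$. This direction has norm at most $2$, and the derivative of $f_q$ along it is at most $-1/8$. The derivative of $\nu\bar H$ is nonpositive in A, because $H\le0$. In B it is at most $\frac32\cdot\frac1{48}\cdot2=\frac1{16}$. By (4.4), the distance is at least $1/32$.

*The chain.* Otherwise $G_q=1$. Let $j$ be the first index with $t_j<1/2$, which exists because $t_T\le1/4$. Then $p_{j-1}=1$, so the $z_j$-component of the gradient is $-\beta\theta_j$ with $\beta\ge\nu\gamma\ge\gamma/2$. Moving $z_j$ to $\theta_j$ shows that the distance is at least $\beta/4\ge8\epsilon$.

For $\epsilon\le1/256$, all these bounds are at least $8\epsilon$. □

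**Lemma 4.3.** *Run any two-phase algorithm whose expected number of Phase I calls is at most $N_0$ on the random instance A or B. In A, condition on the target being $f_q$. In B, let $q$ be the index of the target. With probability at least $5/8$, either Phase II makes at least $\ell T$ calls, or its output has gate $q_*$ closed and $t_T\le1/4$.*

*Proof.* For $j\in[T]$, let $C^{(j)}$ be obtained from $C$ by setting $p_i\equiv0$ for all $i\ge j$ in chain $q$. At a point with $t_i\le1/4$ for all $i\ge j$, these $p_i$ vanish together with their gradients. At such a point, $C$ and $C^{(j)}$ have the same value and gradient.

In $C^{(j)}$ we have $H=\tilde H_j-p_{j-1}t_j$, $w_j=p_{j-1}$, and $w_i=0$ for $i>j$. Expanding (4.1) and adding $w_j\zeta_j$ cancels all terms containing $t_j$ and leaves

$$\rho(\varphi_1\tilde H_j+\gamma\varphi_2\tilde H_j^2)-p_{j-1}(\varphi_1+2\gamma\varphi_2\tilde H_j)\langle Z_j,z_j\rangle+\varphi_2p_{j-1}^2\,z_j^{\mathsf T}Y_jz_j.$$

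The terms $w_i\zeta_i$ with $i<j$ involve none of $\theta_j,\dots,\theta_T$. Hence $C^{(j)}$ depends on chain $q$ only through $\theta_1,\dots,\theta_{j-1}$ and the pairs $(Z_i,Y_i)$ with $i\le j$.

We compare the actual run with a *modified run* that uses the same randomness. Halt the modified run if Phase I attempts more than $8N_0$ calls or Phase II attempts an $\ell T$-th call. Count the output as a final query. Phase II then has at most $\ell T$ queries, which we divide into $T$ consecutive epochs of length $\ell$. The modifications are:

1. The function $G_{q_*}$ in the term $r(1-G_{q_*})$ is replaced by zero.
2. In Phase I, the summand (4.1) of chain $q$ and its noise are deleted. In A, all training objectives are replaced by zero.
3. In epoch $j$ of Phase II, chain $q$ is truncated as in $C^{(j)}$.

We bound three events in the modified run.

First, this run is independent of $q_*$, and each query opens at most one gate. Some query therefore opens gate $q_*$ with probability at most $(8N_0+\ell T)/P\le1/32$.

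Second, Phase I opens gate $q$ with probability at most $8N_0/P\le1/32$. In A this holds because the modified Phase I is independent of $q$. In B, Phase I with only the first modification is independent of $q$, and it makes the same queries up to and including the first one that opens gate $q$.

Third, let $\mathcal B_j$ be the event that some query in epochs $1,\dots,j$ has $t_j>1/4$. These queries depend on $\theta_j$ only through the at most $\ell$ pairs $(Z_j,Y_j)$ read during epoch $j$. No such pair is read earlier. We may therefore supply them on demand from a list of $\ell$ pairs that are i.i.d. given $\theta_j$.

Let $\mathbb P_0$ be the law under which this list consists of unbiased signs instead. Under $\mathbb P_0$, the queries in epochs $1,\dots,j$ are independent of $\theta_j$. Hoeffding's inequality gives $\mathbb P_0(\mathcal B_j)\le\ell Te^{-D/32}$. The likelihood ratio of the true law with respect to $\mathbb P_0$ has second moment

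$$(1+\rho^2)^{\ell D}(1+\rho^2\gamma^2)^{\ell D^2}\le e^{2\ell\rho^2D}\le e^{D/64},$$

where we used $\gamma^2D\le1$. By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^T\mathbb P(\mathcal B_j)\le T\sqrt{\ell T}\,e^{-D/128}\le\frac1{16}.$$

The last step holds for small $\epsilon$, uniformly in $r$, because $D$ is of order $\epsilon^{-2}$ while $\ell$ and $T$ are bounded by fixed powers of $1/\epsilon$.

These three events have total probability at most $1/8$. In the actual run, Phase I exceeds $8N_0$ calls with probability at most $1/8$. In A, some training objective is nonzero with probability at most $1/8$. Outside all these events, induction on the calls shows that the two runs agree until the modified one ends. If Phase II makes fewer than $\ell T$ calls, its output is then a query of the modified run. That query has gate $q_*$ closed and $t_T\le1/4$. □

**Theorem 4.2.** *There are absolute constants $\kappa_0,\epsilon_0,c_1>0$ with the following property. Let $\kappa\ge\kappa_0$, $\epsilon\le\epsilon_0$, $r\in[0,1]$ and $Q\ge0$. For every admissible algorithm with Phase I budget $N_0$, there is an instance on which the expected number of Phase II calls is at least*

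$$c_1\Big(\frac{\bar r^2}{\epsilon^5}+\frac{\bar r^4}{(Q+1)\epsilon^6}\Big).$$

*The instance has deterministic linear objectives, $h=0$, and dimension $\mathcal O(\epsilon^{-4}+\log N_0)$. It has one constraint, whose samples are uniformly bounded in the $C^2$ norm.*

*Proof.* By Lemma 4.1, every realization of A and B is a valid instance. Admissibility gives $\mathbb E[\mathcal R_1+\mathcal R_2]\le2\epsilon$ at the output, conditionally on the instance and the target. Hence $\mathcal R_1+\mathcal R_2\ge8\epsilon$ has probability at most $1/4$. By Lemmas 4.2 and 4.3, Phase II makes at least $\ell T$ calls with probability at least $3/8$, in the setting of Lemma 4.3.

Recall that $\rho=1024\epsilon^2/\bar r$. Averaged over the random instance, the expected cost is therefore at least

$$\frac{3\ell T}{64(Q+1)}=\Omega\Big(\frac{\bar r}{(Q+1)\rho^3}\Big)=\Omega\Big(\frac{\bar r^4}{(Q+1)\epsilon^6}\Big)\quad\text{in A},$$

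$$\frac{3\ell T}8=\Omega\Big(\frac1{\gamma\rho^2}\Big)=\Omega\Big(\frac{\bar r^2}{\epsilon^5}\Big)\quad\text{in B}.$$

Some realization attains the larger of the two bounds, which is at least half their sum. Its dimension is $1+D_0+DT=\mathcal O(\epsilon^{-4}+\log N_0)$. □

Theorems 4.1 and 4.2 together give the announced formula.

**Corollary 4.1.** *For $\kappa\ge\kappa_0$ and $\epsilon\le\epsilon_0$, formula (1.2) holds uniformly in $r\in[0,1]$ and $Q\ge0$. With no first phase, the minimax number of calls needed for a stochastic $\epsilon$-stationary point is $\Theta(\epsilon^{-4}+r^4\epsilon^{-6})$. In particular, the $\mathcal O(\epsilon^{-6})$ bound of [9, Theorem 4.1] is optimal.*

*Proof.* The first claim combines the two theorems. For the second, take $Q=0$, where RStoM has an empty Phase I, and note that $\bar r^2\epsilon^{-5}\le\bar r^4\epsilon^{-6}$. The third is the case $r=1$. □

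## 5 Conclusion

We have determined the worst-case value of a first phase for nonconvex expectation-constrained optimization without a constraint qualification. A nearly feasible point saves a factor of order $\epsilon^{-2}$, and reducing its violation below $\sqrt\epsilon$ saves nothing further. A first phase that sees only the constraints cannot guarantee any of this saving, even with a budget exponential in the dimension, once the dimension is large. A first phase that rehearses on $1/\epsilon$ other objectives saves a factor of order $\epsilon^{-1}$, at the cost of one solve from an arbitrary point, and more rehearsal does not improve the order. The hard instances are high-dimensional, and the corresponding question in fixed dimension remains open.
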